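\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Ls}{L_{\mathrm{s}}}
\newcommand{\Ll}{L_{\ell}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Secure and Private Source Coding with a Gradually Exposed Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure and private source coding with a remote source, a private key, and decoder side information is extended to a key whose leading bits reach the eavesdropper. The legitimate terminals do not know how many bits are exposed. Known results match the code to the rate of the hidden key, and we determine how far they can be improved to hold for one code at all levels of exposure. For finite memoryless sources, the exact lossy and lossless regions are characterized for any finite set of levels. For lossless coding, we then show that
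1)~one code keeps the secrecy leakage within a factor $e$ of the optimum at every level, the factor for two prescribed levels is $4/3$, and neither constant can be lowered;
2)~no constant factor suffices for the privacy leakage, even for the two levels of an intact and a stolen key, and time sharing is optimal in the worst case among codes that remain near-optimal after a theft; and
3)~no constant factor suffices for the secrecy leakage either if the eavesdropper may choose which function of the key she learns.
\end{abstract}

\section{Introduction}
Consider an encoder that describes a random sequence to a decoder with side information over a public link \cite{SW,WZ}. An eavesdropper who reads the link can be kept partly ignorant by means of a private key \cite{Shannon,Yamamoto}, or by exploiting the difference between her side information and that of the decoder \cite{PR,VP}. Ghourchian \emph{et al.} \cite{GSOS} combined the two resources. G\"unl\"u, Schaefer, Boche, and Poor \cite{GSBP} added a remote source of which all observations are noisy measurements. They distinguish the \emph{secrecy leakage}, which concerns the encoder input, from the \emph{privacy leakage}, which concerns the remote source.

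The codes in \cite{GSOS,GSBP} send one layer of the description in the clear and spend the key on the rest. The best public layer depends on the key rate, so the designer must know how much of the key is hidden. This knowledge is often unavailable. A key may be stolen after the message has been recorded, or it may be assembled from parts that are trusted to different degrees. It is thus natural to ask whether the results of \cite{GSBP} can be improved so that a single code attains them however much of the key remains hidden. This is a counterpart of successive refinability \cite{EC} in which the stages are reached by the eavesdropper. Side-channel leakage of bounded rate about the key of a Shannon cipher system is studied in \cite{OS}, and source coding against unauthorized coalitions in \cite{ZC}. We are not aware of earlier work on the trade-off between levels of key exposure.

We characterize this trade-off for finite memoryless sources when the key bits are exposed in a known order. With only an intact and a stolen key, the order is immaterial. For lossless coding we then show that the desired improvement is impossible, and we find how closely it can be approached. The secrecy leakage loses exactly a factor $e$ in the worst case, and exactly $4/3$ for two levels. The privacy leakage behaves differently. There are sources for which a short key removes the privacy leakage, but is nearly useless to every code whose leakage after a theft is within a prescribed factor of the optimum.

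The constant $e$ comes from online bidding. Randomized doubling for that problem is folklore, and its optimality was proved by Chrobak, Kenyon, Noga, and Young \cite{CKNY}, who also embedded bidding into incremental clustering. Our contribution here is a source whose leakage obeys their linear program for all codes. The coding theorem builds on the binning method of \cite{YAG} and on the converse arguments of \cite{VP,GSOS,GSBP}.

\section{System Model}
The sequences $(\Xt^n,X^n,Y^n,Z^n)$ are i.i.d.\ according to $P_XP_{\Xt|X}P_{YZ|X}$ on finite alphabets, and we call this distribution the source. Here $X^n$ is the remote source, while $\Xt^n$, $Y^n$, and $Z^n$ are observed by the encoder, the decoder, and the eavesdropper (Eve), respectively. The key $K$ consists of $\lfloor nR_0\rfloor$ uniform bits that are independent of these sequences. The encoder, which may use private randomness, maps $(\Xt^n,K)$ to a public index $W$ in a finite set $\mathcal W$. The decoder estimates $\Xt^n$ from $(W,K,Y^n)$. Logarithms are to base two, and $[a]^+=\max\{a,0\}$.

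For $r\in[0,R_0]$, let $K_r$ be the key with its last $\lfloor nr\rfloor$ bits deleted. At \emph{level} $r$, Eve observes $(W,K_r,Z^n)$. Thus, $r=R_0$ is the intact key of \cite{GSBP}, and $r=0$ is a stolen key.

\begin{definition}\normalfont
A \emph{scheme} is a sequence of encoder-decoder pairs with $n\to\infty$. Its storage rate is $\limsup\frac1n\log|\mathcal W|$, and its distortion is the limit superior of the expected average of a bounded per-letter distortion measure $d$. It is \emph{lossless} if its block error probability vanishes. Its leakage profiles are
\begin{align}
\Ls(r)&=\limsup\tfrac1n I(\Xt^n;W,K_r|Z^n)&&(\text{secrecy})\\
\Ll(r)&=\limsup\tfrac1n I(X^n;W,K_r|Z^n)&&(\text{privacy}).
\end{align}
\end{definition}

\begin{definition}\normalfont
Fix levels $R_0\ge r_1>\dots>r_m\ge0$. The \emph{lossy} region $\mathcal R_{\mathrm D}$ consists of the tuples $(R_{\mathrm w},D,(R_{\mathrm s,j},R_{\ell,j})_{j=1}^m)$ for which some scheme has storage rate at most $R_{\mathrm w}$, distortion at most $D$, and $\Ls(r_j)\le R_{\mathrm s,j}$ and $\Ll(r_j)\le R_{\ell,j}$ for all $j$. The \emph{lossless} region $\mathcal R$ is defined in the same way with lossless schemes and without $D$.\hfill$\lozenge$
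\end{definition}

Both regions are closed by a diagonal argument. We will repeatedly use that, for any Markov chain $G-\Xt-X-(Y,Z)$,
\begin{align}
I(G;\Xt|Y)&=I(G;X|Y)+I(G;\Xt|X)\label{eq:split}\\
I(G;X|Z)&=I(G;X|Y)+I(G;Y)-I(G;Z)\label{eq:swap}
\end{align}
and that (\ref{eq:split}) holds also with $Z$ in place of $Y$.

\section{Source Coding Regions with an Exposed Key}
\subsection{Lossy Source Coding}
The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{th:region}
The region $\mathcal R_{\mathrm D}$ is the closure of the set of tuples satisfying $R_{\mathrm w}\ge I(U;\Xt|Y)$, $D\ge\E[d(\Xt,\hat x(U,Y))]$, and, for all $j$,
\begin{align}
R_{\ell,j}&\ge I(V_j;X|Z)+I(U;X|V_j,Y)-a_j\label{eq:Rl}\\
R_{\mathrm s,j}&\ge I(V_j;\Xt|Z)+I(U;\Xt|V_j,Y)-a_j-b_j\label{eq:Rs}
\end{align}
for some finite-valued Markov chain
\begin{align}
V_1-\cdots-V_m-U-\Xt-X-(Y,Z),
\end{align}
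some function $\hat x$, and some numbers $a_1\ge\dots\ge a_m\ge0$ and $b_1\ge\dots\ge b_m\ge0$ such that
\begin{align}
&a_j+b_j\le r_j\nonumber\\
&a_j\le I(U;X|V_j,Y),\qquad b_j\le I(U;\Xt|V_j,X).\label{eq:ab}
\end{align}
The region $\mathcal R$ is obtained by setting $U=\Xt$ and dropping $D$.
\end{theorem}

At level $j$, a key rate $a_j$ hides information about the remote source, and a key rate $b_j$ hides measurement noise.

\subsection{Lossless Source Coding}
Write $T_{\mathrm s}=\Xt$ and $T_\ell=X$. For $\star\in\{\mathrm s,\ell\}$ and $V-\Xt-X-(Y,Z)$, define
\begin{align}
&c_\star(V)=I(V;T_\star|Z),\qquad h_\star(V)=I(\Xt;T_\star|V,Y)\\
&\psi_\star(V,r)=c_\star(V)+[h_\star(V)-r]^+.
\end{align}

\begin{corollary}\label{cor}
Fix $\star\in\{\mathrm s,\ell\}$. A lossless scheme with $L_\star(r_j)\le R_j$ for all $j$ exists if and only if, for every $\gamma>0$, there is a chain $V_1-\cdots-V_m-\Xt$ with $\psi_\star(V_j,r_j)\le R_j+\gamma$ for all $j$. The storage rate $H(\Xt|Y)$ then suffices.
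\end{corollary}

\begin{IEEEproof}
Necessity follows from (\ref{eq:Rl})--(\ref{eq:ab}) and (\ref{eq:split}). For sufficiency with $\star=\ell$, take $a_j=\min\{r_j,h_\ell(V_j)\}$ and $b_j=0$. For $\star=\mathrm s$, start from $(a_{m+1},b_{m+1})=(0,0)$. For $j=m,\dots,1$, choose $(a_j,b_j)$ on the segment from $(a_{j+1},b_{j+1})$ to $(h_\ell(V_j),H(\Xt|V_j,X))$ so that $a_j+b_j=\min\{r_j,h_{\mathrm s}(V_j)\}$. This is possible because the coordinates of the second endpoint are nonincreasing in $j$ and sum to $h_{\mathrm s}(V_j)$.
\end{IEEEproof}

In particular, the least leakage of a lossless scheme that is designed for a known level $r$ is
\begin{align}
L^*_\star(r)=\inf_V\psi_\star(V,r).\label{eq:opt}
\end{align}
This function is nonincreasing and $1$-Lipschitz. The leakage of any code is also nonincreasing in $r$. Hence, a continuous upper bound that can be met on every finite set of levels can be met on all of $[0,R_0]$ by one scheme, obtained by diagonalizing over finer grids.

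We remark that (\ref{eq:opt}) agrees with \cite[Corollary~1]{GSOS} for the secrecy leakage. For the privacy leakage, the positive part in $\psi_\ell$ is missing from \cite[Eq.~(18)]{GSBP}, and it is needed. To see this, let $\Xt=(X,N)$ consist of two independent uniform bits, let $Y$ be constant, and let $Z$ erase $X$ with probability $1/2$. For $R_0=1/2$, that equation allows zero leakage with $V=X$, whereas $\Ll^*(1/2)=1/4$. We therefore use (\ref{eq:opt}) as the benchmark.

\section{The Cost of an Unknown Exposure Level}
\subsection{Secrecy Leakage}
\begin{theorem}\label{th:secrecy}
(a) For every source and $R_0$, there is a lossless scheme of storage rate $H(\Xt|Y)$ such that
\begin{align}
\Ls(r)\le e\,\Ls^*(r)\quad\text{for all }r\in[0,R_0].
\end{align}
For any two prescribed levels, there is such a scheme with $\Ls(r)\le\frac43\Ls^*(r)$ at these two levels instead.

(b) For every $\rho<e$, there are a source with $X=\Xt$ and a key rate $R_0$ such that every lossless scheme, whatever its storage rate, has $\Ls(r)>\rho\Ls^*(r)$ for some $r$. For $\rho<4/3$, this holds with $r\in\{0,R_0\}$.
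\end{theorem}

\begin{IEEEproof}[Proof of (a)]
Fix levels $r_1>\dots>r_m$ and $\gamma>0$. Put $\lambda_j=\Ls^*(r_j)+\gamma$, so that $0<\lambda_1\le\dots\le\lambda_m$. Choose $V_1^*,\dots,V_m^*$, conditionally independent given $\Xt$, with $\psi_{\mathrm s}(V_j^*,r_j)\le\lambda_j$.

Let $\mathcal B$ be an independent random subset of $[1:m]$ that contains $m$. Denote its least element not below $j$ by $j^+$, and put $\mathcal B_j=\mathcal B\cap[1:j^+]$. The variables $V_j=(\mathcal B,(V_i^*)_{i\in\mathcal B_j})$ form a chain, and
\begin{align}
\psi_{\mathrm s}(V_j,r_j)&\overset{(a)}{\le}\E\Big[\sum_{i\in\mathcal B_j}c_{\mathrm s}(V_i^*)+[h_{\mathrm s}(V_{j^+}^*)-r_j]^+\Big]\nonumber\\
&\overset{(b)}{\le}\E\Big[\sum_{i\in\mathcal B_j}\lambda_i\Big]\label{eq:bid}
\end{align}
where $(a)$ follows because $c_{\mathrm s}$ is subadditive over variables that are conditionally independent given $\Xt$, conditioning reduces entropy, and $[\cdot]^+$ is convex, and $(b)$ follows from $r_j\ge r_{j^+}$.

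We choose $\mathcal B$ by randomized doubling \cite[Lemma~4]{CKNY}. Let $\xi$ be uniform on $[0,1)$. For each integer $k$ with $e^{k+\xi}\ge\lambda_1$, put into $\mathcal B$ the largest $i$ with $\lambda_i\le e^{k+\xi}$. If $k$ is the least integer with $e^{k+\xi}\ge\lambda_j$, then the sum in (\ref{eq:bid}) is at most $e^{k+\xi}e/(e-1)$. Moreover, $\E[e^{k+\xi}]=(e-1)\lambda_j$. Hence, $\psi_{\mathrm s}(V_j,r_j)\le e\lambda_j$.

For $m=2$, put $t=\lambda_2/\lambda_1$. Let $\mathcal B=\{1,2\}$ with probability $(t^2-t)/(t^2-t+1)$, and $\mathcal B=\{2\}$ otherwise. At both levels, the last expression in (\ref{eq:bid}) equals $\lambda_jt^2/(t^2-t+1)$, which is at most $\frac43\lambda_j$. Corollary~\ref{cor} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Fix $m\ge2$, a positive probability vector $(p_1,\dots,p_m)$, and a small $\delta>0$. Choose integers $d_m,d_{m-1},\dots,d_1$, in this order, such that
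\begin{align}
d_j\ge\frac{r_j+3}{\delta}+m\log\frac1\delta,\quad\text{where }r_j=\sum_{k>j}d_k.\label{eq:dj}
\end{align}
Set $R_0=r_1$, and note that $r_m=0$.

\textbf{The Source}: For $1\le k\le i\le m$, let $C_{ik}$ be independent uniform strings of $d_k$ bits. Put $C_i=(C_{i1},\dots,C_{ii})$ and
\begin{align}
X=\Xt=(C_1,\dots,C_m),\qquad Y=(C_{ik}\oplus C_{kk})_{k<i}.
\end{align}
Draw an independent index $J$ with $\Pr[J=i]=p_i$, and an independent uniform decoy from the alphabet of $C_J$. The observation $Z$ consists of $J$, all $C_i$ with $i\ne J$, and the pair formed by $C_J$ and the decoy. The pair is listed in an order given by a hidden uniform bit $\Theta$.

The bit $\Theta$ is independent of $Z$, and $(\Theta,Z)$ determines $\Xt$. Therefore, every $V$ satisfies
\begin{align}
c_{\mathrm s}(V)=\sum_ip_ix_i(V),\quad x_i(V)=I(V;\Theta|Z,J=i).\label{eq:cost}
\end{align}
The choice $V=C_j$ gives $h_{\mathrm s}(V)=r_j$ and $c_{\mathrm s}(V)\le p_j$. Thus, $\Ls^*(r_j)\le p_j$.

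\textbf{A Covering Inequality}: We claim that
\begin{align}
h_{\mathrm s}(V)\le r_j+3\quad\Longrightarrow\quad\sum_{i\ge j}x_i(V)\ge1-\delta'\label{eq:cover}
\end{align}
where $\delta'=\delta+m(\delta+H_b(\delta))$ and $H_b$ is the binary entropy function.

Put $M=2^{(r_j+3)/\delta}$. Let $\mathcal S_v$ be the set of source values $x$ with $P_{\Xt|VY}(x|v,y(x))\ge1/M$. Markov's inequality gives $\Pr[\Xt\in\mathcal S_V]\ge1-\delta$, and $\mathcal S_v$ has at most $M$ points for each value of $Y$. Once $C_1,\dots,C_{j-1}$ are fixed, each possible value of $Y$ is shared by at least $2^{d_j}$ values of $(C_j,\dots,C_m)$. By (\ref{eq:dj}), every such section of $\mathcal S_v$ has density at most $M2^{-d_j}\le\delta^m$.

Call a subset of a product space \emph{$i$-thin} if it contains at most a fraction $\delta$ of the values of the $i$-th coordinate whenever the other coordinates are fixed. A set of density at most $\delta^k$ in a product of $k$ finite sets is covered by $k$ sets, the $i$-th of which is $i$-thin. This is clear for $k=1$. For $k>1$, consider the lines in direction $k$. The points of the set that lie on lines of density at most $\delta$ form a $k$-thin set. The remaining lines project to a set of density at most $\delta^{k-1}$, which we cover by induction and extend along direction $k$.

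Applying this to each section gives $\mathcal S_v\subseteq\bigcup_{i\ge j}\mathcal S_v^i$, where $\mathcal S_v^i$ is $i$-thin. The probabilities $q_i=\Pr[\Xt\in\mathcal S_V^i]$ thus sum to at least $1-\delta$.

Given $J=i$, the observation $Z$ leaves two candidates for $\Xt$. The true one lies in $\mathcal S_V^i$ with probability $q_i$, and the decoy does so with probability at most $\delta$. Guess $\Theta$ if exactly one candidate lies in $\mathcal S_V^i$, and abstain otherwise. The guess is wrong with probability at most $\delta$, and we abstain with probability at most $1-q_i+\delta$. Hence,
\begin{align}
H(\Theta|V,Z,J=i)\le H_b(\delta)+1-q_i+\delta.
\end{align}
This gives $x_i(V)\ge q_i-\delta-H_b(\delta)$, and (\ref{eq:cover}) follows by summation.

\textbf{The Linear Program}: Suppose a lossless scheme has $\Ls(r_j)\le\rho\Ls^*(r_j)$ for all $j$, where $\rho<e$. For any $\rho'\in(\rho,e)$, Corollary~\ref{cor} gives a chain with $\psi_{\mathrm s}(V_j,r_j)\le\rho'p_j<3$. Put $x_{ij}=x_i(V_j)/(1-\delta')$ and $\bar\rho=\rho'/(1-\delta')$. By data processing, $x_{ij}$ is nondecreasing in $j$. By (\ref{eq:cost}) and (\ref{eq:cover}),
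\begin{align}
\sum_{i\ge j}x_{ij}\ge1,\qquad\sum_ip_ix_{ij}\le\bar\rho\,p_j\qquad\text{for all }j.\label{eq:LP}
\end{align}
For fixed $m$ and $(p_i)$, we can make $\bar\rho$ arbitrarily close to $\rho$ by the choice of $\delta$ and $\rho'$. It remains to bound $\bar\rho$ from below.

For $m=2$ and $p_2=2p_1$, the inequalities (\ref{eq:LP}) give $2-x_{11}\le\bar\rho$ and $2+x_{11}\le2\bar\rho$. Thus, $\bar\rho\ge4/3$, and the two levels are $R_0$ and $0$.

For general $m$, (\ref{eq:LP}) is a form of the bidding program in \cite[Lemma~5]{CKNY}, and we give a short dual solution. Let $p_i$ be proportional to $\theta^i$, where $\theta>1$. Put $y_{it}=x_{it}-x_{i,t-1}\ge0$, with $x_{i0}=0$. Summing the first inequality in (\ref{eq:LP}) over $j$ yields
\begin{align}
\sum_{t\le i}(i-t+1)y_{it}\ge m.\label{eq:sumcover}
\end{align}
Divide the second inequality by $p_j$. Sum the results with weight $1$ for $j<m$ and weight $\theta/(\theta-1)$ for $j=m$, and multiply by $\theta-1$. We obtain
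\begin{align}
\bar\rho\,\big(m(\theta-1)+1\big)\ge\sum_{i,t}\theta^{\,i-t+1}y_{it}\overset{(a)}{\ge}e\,m\ln\theta
\end{align}
where $(a)$ follows from $e^u\ge eu$ and (\ref{eq:sumcover}). For $\theta=1+m^{-1/2}$, this lower bound on $\bar\rho$ tends to $e$ as $m\to\infty$.
\end{IEEEproof}

\subsection{Privacy Leakage}
Put $B=I(\Xt;X|Y)$. By (\ref{eq:opt}) with a constant $V$, a hidden key of rate $B$ always makes the privacy leakage rate zero. A smaller key may suffice if it is known to stay hidden. The next theorem shows that nearly all of this saving can be lost when the code must also withstand a theft of the key.

\begin{theorem}\label{th:privacy}
(a) For every source with $B>0$ and every $R_0$, there is a lossless scheme of storage rate $H(\Xt|Y)$ such that
\begin{align}
\Ll(r)\le[1-r/B]^+\,\Ll^*(0)\quad\text{for all }r\in[0,R_0].
\end{align}

(b) For every $\epsilon\in(0,1)$ and $\rho\ge1$, there is a source with $|\widetilde{\mathcal X}|=4$, $\Ll^*(0)>0$, and $\Ll^*(\epsilon B)=0$ that has the following property. For any $R_0$, every lossless scheme with $\Ll(0)\le\rho\Ll^*(0)$ satisfies
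\begin{align}
\Ll(r)\ge(1-r/B-\epsilon)\,\Ll^*(0)\quad\text{for all }r\in[0,R_0].
\end{align}
\end{theorem}

For $R_0=\epsilon B$, a code that relies on the key thus has leakage rate zero. In contrast, a code that is within a factor $\rho$ of the optimum after a theft leaks at least $(1-2\epsilon)\Ll^*(0)$ even while the key is intact. To reach leakage rate zero, such a code needs a key of rate at least $(1-\epsilon)B$.

\begin{IEEEproof}
For (a), fix levels and choose $V^*$ with $\psi_\ell(V^*,0)\le\Ll^*(0)+\gamma$. Put $t_j=[1-r_j/B]^+$. Let $Q$ be an independent random variable on $[1:m+1]$ with $\Pr[Q\le j]=t_j$ for $j\le m$. Define $V_j=(Q,V^*)$ if $Q\le j$, and $V_j=Q$ otherwise. These variables form a chain with
\begin{align}
c_\ell(V_j)=t_jc_\ell(V^*),\quad h_\ell(V_j)=t_jh_\ell(V^*)+(1-t_j)B.
\end{align}
Since $(1-t_j)B\le r_j$, we have $\psi_\ell(V_j,r_j)\le t_j\psi_\ell(V^*,0)$, and Corollary~\ref{cor} applies.

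For (b), let $\Xt=(A,A')$ consist of two independent uniform bits, and put $\eta=\epsilon/(4\rho)$. Each of $X$, $Y$, and $Z$ contains an independent index $J\in\{1,2,3\}$ together with the following entry, where a dash denotes a constant:
\begin{center}\footnotesize
\begin{tabular}{c|c|ccc}
$J$&probability&$X$&$Y$&$Z$\\\hline
1&$(1-\epsilon)/2$&$(A,A')$&$A'$&$(A,A')$\\
2&$\epsilon/2$&$A$&--&$A$, erased w.p.\ $\eta$\\
3&$1/2$&$A'$&$A'$&--
\end{tabular}
\end{center}
Then $\Xt-X-(Y,Z)$ is a Markov chain and $B=1/2$. With $\lambda=\epsilon\eta/2$, every $V$ satisfies
\begin{align}
c_\ell(V)&=\lambda I(V;A)+\tfrac12I(V;A')\label{eq:cex}\\
h_\ell(V)&=\tfrac{1-\epsilon}2H(A|V,A')+\tfrac\epsilon2H(A|V).\label{eq:hex}
\end{align}
The choice $V=A\oplus A'$ gives $\Ll^*(\epsilon B)=0$. Moreover, $c_\ell(V)+h_\ell(V)\ge\lambda$, with equality for $V=A$. Thus, $\Ll^*(0)=\lambda$.

Consider a scheme with $\Ll(0)\le\rho\lambda$. The claim is immediate for $r=0$, so let $r>0$. For any $\gamma>0$, Corollary~\ref{cor} gives a chain $V_1-V_2-\Xt$ with $\psi_\ell(V_1,r)\le\Ll(r)+\gamma$ and $\psi_\ell(V_2,0)\le2\rho\lambda$. By (\ref{eq:cex}) and (\ref{eq:hex}), both $I(V_2;A')$ and $H(A|V_2)$ are at most $2\rho\eta=\epsilon/2$. Hence,
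\begin{align}
I(V_1;A'|A)\le I(V_2;A'|A)\le I(V_2;A')+H(A|V_2)\le\epsilon.
\end{align}
With $u=I(V_1;A)$, we obtain
\begin{align}
H(A|V_1,A')\ge1-I(V_1;A,A')\ge1-u-\epsilon.
\end{align}
Since $h_\ell(V_1)\ge BH(A|V_1,A')$ and $\lambda\le B$, it follows that
\begin{align}
\psi_\ell(V_1,r)&\ge\lambda u+[B(1-u-\epsilon)-r]^+\nonumber\\
&\ge\lambda(1-r/B-\epsilon).
\end{align}
Letting $\gamma\to0$ completes the proof.
\end{IEEEproof}

The example also shows why doubling fails for the privacy leakage. Each of $A$ and $A\oplus A'$ is cheap to disclose, but together they reveal $A'$. Thus, $c_\ell$ is not subadditive.

\subsection{Exposure Chosen by the Eavesdropper}
We next show that Theorem~\ref{th:secrecy}(a) does not extend to arbitrary information about the key.

\begin{lemma}
Let $X=\Xt$ be a uniform bit, let $Y$ be constant, and let $Z$ erase $X$ with probability $\eta\in(0,1/2)$. Then $\Ls^*(r)=\eta(1-r)$ for $r\in[0,1]$. For $R_0=1$ and every lossless scheme with $\Ls(1)=0$, there are functions $g_n$ with at most $2\eta n$ output bits such that
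\begin{align}
\tfrac1nI(X^n;W,g_n(K)|Z^n)\to\eta=\frac{\Ls^*(1-2\eta)}{2\eta}.
\end{align}
\end{lemma}

\begin{IEEEproof}
With $u=I(V;X)$, we have $\psi_{\mathrm s}(V,r)=\eta u+[1-u-r]^+$, which gives the formula for $\Ls^*$.

The chain rule gives $H(X^n|W,Z^n)\le\eta H(X^n|W)$. Therefore, $\eta I(X^n;W)\le I(X^n;W|Z^n)=o(n)$. By Fano's inequality, $I(X^n;K|W)=n-o(n)$, so $H(K|W,X^n)=o(n)$. By Markov's inequality, $K$ lies with probability tending to one in a list of size $2^{o(n)}$ that is determined by $(W,X^n)$. Likewise, $X^n$ lies in a list of size $2^{\eta n+o(n)}$ that is determined by $Z^n$.

Eve thus has a list of $2^{\eta n+o(n)}$ keys. A random binning of the keys into $\lfloor2\eta n\rfloor$ bits singles out $K$ with probability tending to one, and so does some fixed binning $g_n$. Eve then runs the decoder and recovers $X^n$.
\end{IEEEproof}

\section{Proof for Theorem~\ref{th:region}}\label{sec:proof}
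\subsection{Achievability Proof for Theorem~\ref{th:region}}
\begin{IEEEproof}
We use two facts about uniform random binning of $A^n$ when $(A^n,G^n)$ is i.i.d.\ \cite[Theorem~1 and Lemma~1]{YAG}. At rates below $H(A|G)$, the bin index becomes uniform and independent of $G^n$ in expected variational distance. At rates above $H(A|G)$, the index and $G^n$ determine $A^n$ with vanishing expected error probability.

Let $V_0$ be constant, and put $V_{m+1}=U$. Replacing $V_k$ by $(V_1,\dots,V_k)$ changes none of the quantities in the theorem, so we assume that $V_k$ determines $V_{k-1}$. Let $(U^n,\Xt^n,X^n,Y^n,Z^n)$ be i.i.d., and fix $\epsilon>0$. For each $k\in[1:m+1]$, assign to every value of $V_k^n$ three random bit strings with the rates
\begin{align}
F_k:&\quad[H(V_k|V_{k-1},\Xt)-\epsilon]^+\nonumber\\
N_k:&\quad[I(V_k;\Xt|V_{k-1},X)-\epsilon]^+\nonumber\\
S_k:&\quad I(V_k;X|V_{k-1},Y)+3\epsilon.
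\end{align}
The first two information terms sum to $H(V_k|V_{k-1},X)$, and all three sum to $H(V_k|V_{k-1},Y)$. We can therefore fix binnings such that, for every $k$ and up to vanishing variational distance or error probability,
\begin{itemize}
\item[(i)] $F_k$ is uniform and independent of $(V_{k-1}^n,\Xt^n)$;
\item[(ii)] $(F_k,N_k)$ is uniform and independent of $(V_{k-1}^n,X^n)$;
\item[(iii)] $(F_k,N_k,S_k,V_{k-1}^n,Y^n)$ determines $V_k^n$.
\end{itemize}
All alphabets have size $2^{O(n)}$, so the mutual informations corresponding to (i) and (ii) are $o(n)$. We treat $F=(F_1,\dots,F_{m+1})$ as public for now and remove it at the end.

Form the concatenations $S=(S_1,\dots,S_{m+1})$ and $N=(N_1,\dots,N_{m+1})$. Let $\mathcal H_j$ consist of the last $\lfloor na_j\rfloor$ positions of $S$ and the last $\lfloor nb_j\rfloor$ positions of $N$, or all positions of $N$ if there are fewer. Then $\mathcal H_1\supseteq\dots\supseteq\mathcal H_m$ and $|\mathcal H_j|\le\lfloor nr_j\rfloor$. Add a distinct key bit modulo two to each position in $\mathcal H_1$, in such a way that $\mathcal H_j$ receives the last $|\mathcal H_j|$ key bits for every $j$. The resulting string is $W$.

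\textbf{Communication Rate}: By the chain rule and (\ref{eq:split}), the rate of $W$ is at most $I(U;\Xt|Y)+O(\epsilon)$. The decoder removes the key and recovers $U^n$ layer by layer by (iii). This meets the distortion constraint, and it gives a vanishing block error probability if $U=\Xt$.

\textbf{Privacy Leakage Rate}: Let $M_j$ denote the bits of $(S,N)$ outside $\mathcal H_j$. The key bits added on $\mathcal H_j$ do not occur in $K_{r_j}$. Hence, $(W,K_{r_j})$ can be generated from $M_j$ with independent randomness. We have
\begin{align}
&I(X^n;F,W,K_{r_j}|Z^n)\nonumber\\
&\le nI(V_j;X|Z)+I(X^n;F,M_j|V_j^n,Z^n)\nonumber\\
&\overset{(a)}{\le}nI(V_j;X|Z)+\sum_{k>j}I(F_k,N_k;V_{k-1}^n,X^n)\nonumber\\
&\qquad+n\big(I(U;X|V_j,Y)-a_j+O(\epsilon)\big)\label{eq:achl}
\end{align}
where $(a)$ follows because $V_j^n$ determines the strings of layers $1,\dots,j$, and because, by (\ref{eq:ab}), the last term bounds the number of bits of $S_{j+1},\dots,S_{m+1}$ outside $\mathcal H_j$. The sum is $o(n)$ by (ii), which gives (\ref{eq:Rl}).

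\textbf{Secrecy Leakage Rate}: We now count the bits of both $S_k$ and $N_k$, for $k>j$, that lie outside $\mathcal H_j$. By (\ref{eq:split}) and (\ref{eq:ab}), the same steps give
\begin{align}
&I(\Xt^n;F,W,K_{r_j}|Z^n)\nonumber\\
&\le nI(V_j;\Xt|Z)+\sum_{k>j}I(F_k;V_{k-1}^n,\Xt^n)\nonumber\\
&\qquad+n\big(I(U;\Xt|V_j,Y)-a_j-b_j+O(\epsilon)\big).
\end{align}
The sum is $o(n)$ by (i), which gives (\ref{eq:Rs}).

Finally, (i) implies that $F$ is asymptotically uniform and independent of $\Xt^n$. Draw $F$ exactly so, and let the encoder sample $U^n$ from $P_{U^n|\Xt^nF}$. The joint distribution changes by $o(1)$ in variational distance, so each normalized leakage and the distortion or error probability change by $o(1)$. These $2m+1$ quantities are now averages over the values of $F$. By Carath\'eodory's theorem, the same averages are attained by a distribution on at most $2m+2$ values. The encoder draws one of these values and appends its index to $W$, at a cost of $O(1)$ bits. Letting $\epsilon\to0$ completes the proof.
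\end{IEEEproof}

\subsection{Converse Proof for Theorem~\ref{th:region}}
\begin{IEEEproof}
Consider any code of blocklength $n$. Put $E_j=(W,K_{r_j})$ and $E=(W,K)$. Define
\begin{align}
V_{j,i}=(E_j,Y_{i+1}^n,Z^{i-1}),\quad U_i=(E,Y^{n\setminus i},Z^{i-1})
\end{align}
where $Y^{n\setminus i}$ omits the $i$-th symbol. Let $Q$ be uniform on $[1:n]$ and independent of everything else. Put $V_j=(V_{j,Q},Q)$, $U=(U_Q,Q)$, and $(\Xt,X,Y,Z)=(\Xt_Q,X_Q,Y_Q,Z_Q)$. Each of $V_1,\dots,V_m,U$ is a function of the next, and $U-\Xt-X-(Y,Z)$ is a Markov chain. The $Q$-th reconstruction symbol is a function of $(U,Y)$, which gives the distortion bound.

Define
\begin{align}
\beta_j=\tfrac1nI(E_j;X^n|Y^n),\qquad\nu_j=\tfrac1nI(E_j;\Xt^n|X^n)
\end{align}
and define $\beta$ and $\nu$ in the same way with $E$ in place of $E_j$. Then $\beta_1\le\dots\le\beta_m\le\beta$ and $\nu_1\le\dots\le\nu_m\le\nu$. By (\ref{eq:split}),
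\begin{align}
(\beta-\beta_j)+(\nu-\nu_j)=\tfrac1nI(K;\Xt^n|E_j,Y^n)\le r_j.\label{eq:keybound}
\end{align}
Since the source is memoryless, we have
\begin{align}
n\beta&=\sum_iI(E,X^{i-1},Y^{n\setminus i};X_i|Y_i)\overset{(a)}{\ge}nI(U;X|Y)\label{eq:beta}\\
n\nu&=\sum_iI(E,\Xt^{i-1},X^{n\setminus i};\Xt_i|X_i)\overset{(b)}{\ge}nI(U;\Xt|X)\label{eq:nu}
\end{align}
where $(a)$ follows because $Z^{i-1}$ can be generated from $(X^{i-1},Y^{i-1})$ with independent noise, and $(b)$ follows because $(Y^{n\setminus i},Z^{i-1})$ can be generated from $X^{n\setminus i}$ in this way. The same steps with $E_j$ give
\begin{align}
\beta_j\ge I(V_j;X|Y),\qquad\nu_j\ge I(V_j;\Xt|X).\label{eq:betaj}
\end{align}
Now set
\begin{align}
a_j=[I(U;X|Y)-\beta_j]^+,\quad b_j=[I(U;\Xt|X)-\nu_j]^+.\label{eq:defab}
\end{align}
Both sequences are nonincreasing. The first constraint in (\ref{eq:ab}) follows from (\ref{eq:keybound})--(\ref{eq:nu}), and the other two follow from (\ref{eq:betaj}).

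\textbf{Communication Rate}: Since $K$ is independent of the source,
\begin{align}
\log|\mathcal W|\ge I(W;\Xt^n|K,Y^n)=n(\beta+\nu)\ge nI(U;\Xt|Y).
\end{align}

\textbf{Privacy Leakage Rate}: We obtain
\begin{align}
&\tfrac1nI(X^n;E_j|Z^n)\nonumber\\
&\overset{(a)}{=}\beta_j+\tfrac1n\big(I(E_j;Y^n)-I(E_j;Z^n)\big)\nonumber\\
&\overset{(b)}{=}\beta_j+I(V_j;Y)-I(V_j;Z)\nonumber\\
&\overset{(c)}{\ge}I(V_j;X|Z)+I(U;X|V_j,Y)-a_j\label{eq:convl}
\end{align}
where $(a)$ follows by (\ref{eq:swap}), $(b)$ follows from Csisz\'ar's sum identity \cite{CK}, and $(c)$ follows by (\ref{eq:swap}) and (\ref{eq:defab}).

\textbf{Secrecy Leakage Rate}: By (\ref{eq:split}) with $Z$ in place of $Y$, the secrecy leakage rate exceeds the privacy leakage rate by exactly $\nu_j$. By (\ref{eq:defab}),
\begin{align}
\nu_j\ge I(V_j;\Xt|X)+I(U;\Xt|V_j,X)-b_j.
\end{align}
Adding this to (\ref{eq:convl}) and using (\ref{eq:split}) gives (\ref{eq:Rs}).

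For a lossless scheme, take $U=\Xt$ instead. Fano's inequality gives $H(\Xt^n|E,Y^n)\le n\delta_n$ with $\delta_n\to0$. Thus, $\beta\ge I(\Xt;X|Y)-\delta_n$ and $\nu\ge H(\Xt|X)-\delta_n$, which replace (\ref{eq:beta}) and (\ref{eq:nu}). With $[a_j-\delta_n]^+$ and $[b_j-\delta_n]^+$ in place of $a_j$ and $b_j$, the constraints (\ref{eq:ab}) hold, and all rate bounds hold up to $2\delta_n$. Letting $n\to\infty$ completes the proof.
\end{IEEEproof}

\end{document}
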